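# Shared Sources, Higher-Order Beliefs, and the VC Dimension of a Crowd

Claude

*Autonomous unpublished manuscript*

**Abstract.** People who follow the same news sources make correlated errors, and procedures that infer the truth from second-order beliefs can then fail. We determine how many orders of belief are needed in this case. Agents observe overlapping sets of sources. The principal does not know the prior, the distributions of the sources, or who reads what. Let $v$ be the Vapnik–Chervonenkis (VC) dimension of the family of audiences. We give a one-shot procedure that uses beliefs of order $v+1$, asks no state-contingent question, and recovers the full-information posterior exactly, for any finite numbers of agents, states and sources. One order fewer can be worthless. For every $v\ge1$ there is a crowd of dimension $v$ whose pooled information nearly reveals the state, while its complete belief hierarchies up to order $v$ barely improve on a coin toss. The familiar gap between first- and second-order beliefs is the case $v=1$. The procedure extends to heterogeneous priors. For arbitrary information structures, we show that iterating one population-mean question approaches the best logarithmic score that can be guaranteed without state-contingent questions.

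## 1. Introduction

A crowd is useful because its members know different things. They also know many of the same things. Voters read the same newspapers, analysts attend the same briefings, and doctors study the same trials. Anyone who combines their opinions must avoid counting a piece of evidence twice, usually without knowing who has seen it.

Consider a principal who may survey a group once and who does not know how its members are informed. Their beliefs about the state are not enough, even when signals are conditionally independent (Arieli, Babichenko and Smorodinsky, 2017; Prelec, Seung and McCoy, 2017). Beliefs about other people's beliefs help. Chen, Mueller-Frank and Pai (2021), henceforth CMP, show that expectations of the population's average belief identify the state in a large crowd.

Their result requires that the state determine the average belief. As they point out, this fails when everyone relies on a few noisy news outlets. They also show, adapting Lipman (2003), that no fixed order of belief recovers the pooled posterior in every finite population. So second-order beliefs suffice at one extreme and no order suffices at the other. What determines the order that a crowd needs?

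We answer this question when correlation comes from shared sources. Call the set of agents who observe a source its *audience*. A group of agents is *shattered* if each nonempty subgroup has a non-public source that it observes and the rest of the group does not. The *dimension* $v$ is the size of the largest shattered group. The order needed to aggregate all crowds of dimension $v$ is exactly $v+1$.

The dimension is often small. It is at most one for conditionally independent signals and for nested expertise, two settings where second-order methods are known to succeed. It is at most two when each outlet serves an interval of the political spectrum. Third-order beliefs then suffice, however many outlets there are.

Like CMP, we avoid asking agents what they would expect in a hypothetical state. Each question concerns either the state alone or other agents' answers alone. Our lower bound allows all questions of the given order, so this restriction does not raise the order needed.

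### 1.1. Summary of Model and Results

There are finitely many agents and states. A source may depend on the state and on any source with a larger audience. The agents know the information structure, and the principal does not.

1. **Order $v+1$ recovers everything.** Theorem 1 gives a procedure that returns the posterior of an observer who knows the information structure and sees all the sources. It needs no large population, rank condition or parametric model.
2. **Order $v$ can recover almost nothing.** Theorem 2 gives a matching lower bound. It holds even if the principal knows the information structure and only wants to beat a coin toss.
3. **Arbitrary correlation.** Theorem 3 drops the model of sources. An iterated population-mean procedure converges to the full-information posterior whenever non-contingent beliefs determine that posterior.

The main idea can be seen in an example of Babichenko and Garber (2018). Two states are equally likely, and three conditionally independent binary signals each have accuracy $3/4$. Agent 1 sees the first two signals and agent 2 sees the last two. Both report $1/2$ after $(0,1,0)$ and after $(1,0,1)$, although the pooled posteriors are $1/4$ and $3/4$.

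In the first case, agent 2 thinks that agent 1's odds are equally likely to be $9$ or $1$. If she heard those odds, she would multiply them into her own and divide by the odds based on their shared evidence. Her expected revision must be zero, and only the divisor $3$ has this property. Her belief about agent 1 therefore reveals their shared evidence, and the pooled odds are $1\cdot1/3$.

Iterating this step reveals the evidence shared by any $k$ agents at order $k$. Once $k$ exceeds the dimension, these overlaps determine the contribution of every source through a linear system.

## 2. Overlap-Based Aggregation

### 2.1. General Model and Notation

The agents are $N=\{1,\dots,n\}$, and the state $\omega$ lies in a finite set $\Omega$ with $L\ge2$ elements. An *information structure* is a common prior $P$ on the state and the signals $s=(s_1,\dots,s_n)$. Signal spaces are standard Borel. Write $\mathbb E_i$ for expectation given $s_i$. Agent $i$'s belief is $\mu_i=P(\cdot\mid s_i)\in\Delta(\Omega)$, and the *full-information posterior* is $\mu^*=P(\cdot\mid s)$. Statements about random variables hold almost surely.

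Define two hierarchies by $h_i^1=t_i^1=\mu_i$ and
$$
h_i^{r+1}=\big(h_i^r,\ \mathrm{Law}((\omega,h^r)\mid s_i)\big),\qquad
t_i^{r+1}=\big(t_i^r,\ \mathrm{Law}(t^r\mid s_i)\big),
$$
where $h^r$ and $t^r$ are the profiles over all agents. The first is the usual hierarchy of Mertens and Zamir (1985). The second omits beliefs about how the state and other agents' beliefs vary together.

A *procedure of order $k$* is a measurable, possibly randomized, function of $h^k$. It is *non-contingent* if it depends only on $t^k$. No answers are announced during the survey.

For $x\in\mathbb R^\Omega$, let
$$
\Lambda(x)=\log\sum_\omega e^{x_\omega},\qquad \sigma(x)=\nabla\Lambda(x)=\big(e^{x_\omega-\Lambda(x)}\big)_\omega .
$$
Let $\mathbb R_0^\Omega$ be the space of vectors whose coordinates sum to zero. The map $\sigma$ is a bijection from $\mathbb R_0^\Omega$ to the interior of $\Delta(\Omega)$. We write $\lambda$ for its inverse and call $\lambda(\mu)$ the *log-odds* of $\mu$.

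### 2.2. The Procedure

**Assumption 1 (Shared sources).** There is a family $\mathcal A$ of nonempty subsets of $N$, and a source $z_A$ for each $A\in\mathcal A$, with the following properties.

1. Agent $i$ observes $s_i=(z_A)_{A\ni i}$.
2. The state is drawn from a full-support prior $\pi$. The sources are then drawn in order of decreasing audience size. The conditional law of $z_A$ depends only on $\omega$ and on $(z_B)_{B\supsetneq A}$.
3. For each value of $(z_B)_{B\supsetneq A}$, these $L$ conditional laws are mutually absolutely continuous.

Sources with the same audience are treated as one. We assume $N\in\mathcal A$, adding a constant public source if necessary.

The assumption covers every pattern of overlap among conditionally independent sources. It also lets a source build on others, as commentary builds on a public report, provided that its readers see the material on which it builds. The average belief may be random given the state, however large the crowd is. Part 3 says that no source rules out a state.

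The *trace* of a set $A$ on a group $T$ is $A\cap T$.

**Definition 1.** A family $\mathcal G$ of nonempty subsets of $N$ *shatters* $T$ if every nonempty subset of $T$ is the trace of a member of $\mathcal G\setminus\{N\}$. Its *dimension* $\dim\mathcal G$ is the largest size of a shattered set.

This is the VC dimension of $(\mathcal G\setminus\{N\})\cup\{\emptyset\}$. It is always less than $n$.

**Claim 1.** *Let $v=\dim\mathcal A$.*

1. *If every source is private or public, or if the audiences form a chain, then $v\le1$.*
2. *If the audiences are intervals in some ordering of the agents, or if any two are nested or disjoint, then $v\le2$.*
3. *If agents are points of $\mathbb R^p$ and audiences are balls, then $v\le p+1$.*
4. *If each agent sees at most $K\ge1$ non-public sources, then $v\le1+\log_2K$.*
5. *If only $K$ sources are neither private nor public, then $2^v-v-1\le K$.*

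The principal need not know the ordering or the locations in these examples.

Our procedure uses one kind of point prediction. Let $Y$ be a statistic of other agents' answers, with values in $\mathbb R_0^\Omega$. Agent $i$'s *prediction* of $Y$ is the vector $c\in\mathbb R_0^\Omega$ that solves
$$
\mathbb E_i\big[\sigma\big(\lambda(\mu_i)+Y-c\big)\big]=\mu_i. \tag{1}
$$
Thus adding the surprise $Y-c$ to her log-odds would leave her belief unchanged on average. The equation involves only $\mu_i$ and her marginal distribution of $Y$. The principal can ask for that distribution and solve it himself.

> **Procedure 1: Overlap-Based Aggregation of order $k\le n$**
>
> 1. Elicit each $\mu_i$, and record $\hat m_{\{i\}}=\lambda(\mu_i)$.
> 2. For each group $U$ with $2\le|U|\le k$, let $i=\max U$. Record as $\hat m_U$ agent $i$'s prediction of $\hat m_{U\setminus\{i\}}$.
> 3. For each group $T$ of size $k$ and each nonempty $I\subsetneq T$, let $j=\min(T\setminus I)$. Ask agent $j$ whether she is certain of the value of
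> $$
> y_{T,I}=\sum_{C\subseteq T\setminus(I\cup\{j\})}(-1)^{|C|}\,\hat m_{I\cup C}. \tag{2}
> $$
> If she is, call $I$ *silent* in $T$. Let $I_T$ be the first silent subset of $T$ in a fixed ordering. If there is none, let $I_T=T$.
> 4. Let $\mathcal G$ consist of $N$ and all nonempty sets $A$ such that $A\cap T\ne I_T$ for every $T$. Solve
> $$
> \sum_{A\in\mathcal G:\,A\supseteq U}\xi_A=\hat m_U\qquad(1\le|U|\le k) \tag{3}
> $$
> for the vectors $\xi_A\in\mathbb R_0^\Omega$. Output $\sigma\big(\sum_{A\in\mathcal G}\xi_A\big)$.

The answer $\hat m_U$ has order $|U|$, and (2) uses answers of order at most $k-1$. The procedure is therefore non-contingent and of order $k$. Its output may be set arbitrarily when a step is undefined.

**Theorem 1.** *Suppose that Assumption 1 holds and $\dim\mathcal A<k\le n$. Then, almost surely, system (3) has a unique solution and Procedure 1 outputs the full-information posterior $\mu^*$.*

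For fixed $k$, the procedure has polynomial size. It asks $O(n^k)$ questions. The Sauer–Shelah lemma says that a family of subsets of an $n$-element set with VC dimension below $k$ has at most $\sum_{r<k}\binom nr$ members (Sauer, 1972; Shelah, 1972). Hence (3) has $O(n^{k-1})$ unknown vectors. The family $\mathcal G$ can be listed by adding agents one at a time and discarding sets with a forbidden trace, since the same bound holds at each stage.

### 2.3. The Proof of Theorem 1

Let $f_A(\omega)$ be the conditional density of $z_A$ in state $\omega$, evaluated at the realized sources. We take densities with respect to the average of the $L$ conditional laws. Almost surely, $0<f_A(\omega)\le L$ for all $\omega$.

For $A\ne N$, let $x_A$ be the vector $(\log f_A(\omega))_\omega$, centered to have sum zero. Define $x_N$ in the same way from $\pi(\omega)f_N(\omega)$. Set $x_A=0$ for $A\notin\mathcal A$.

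Call a nonempty family $\mathcal U\subseteq\mathcal A$ *upward closed* if it contains every audience that includes one of its members. The sources in such a family can be drawn before all the others. Their likelihood is thus $\prod_{A\in\mathcal U}f_A(\omega)$, and Bayes' rule gives
$$
P\big(\cdot\mid(z_A)_{A\in\mathcal U}\big)=\sigma\Big(\sum_{A\in\mathcal U}x_A\Big). \tag{4}
$$
Define the *overlap* of a nonempty group $U$ by $m_U=\sum_{A\supseteq U}x_A$. By (4), $\lambda(\mu_i)=m_{\{i\}}$ and $\mu^*=\sigma(\sum_Ax_A)$.

We use three lemmas, proved in Appendix A.

**Lemma 1.** *Equation (1) has a unique solution for every interior $\mu_i$ and every distribution of $Y$. Under Assumption 1, agent $i$'s prediction of $m_U$ is $m_{U\cup\{i\}}$. Consequently $\hat m_U=m_U$.*

**Lemma 2.** *Suppose that Assumption 1 holds, $|T|=k$ and $\emptyset\ne I\subsetneq T$.*

1. *If no audience has trace $I$ on $T$, then $I$ is silent in $T$.*
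2. *If $I$ is silent in $T$, then $x_A=0$ for every $A$ with $A\cap T=I$.*

**Lemma 3.** *For any family $\mathcal G$ with $\dim\mathcal G<k\le n$, system (3) has at most one solution.*

*Proof of Theorem 1.* We first show that $\mathcal G$ contains every $A$ with $x_A\ne0$. It contains $N$ by definition, so let $A\ne N$. Fix a group $T$ of size $k$.

If $I_T\ne T$, Lemma 2(2) gives $A\cap T\ne I_T$. If $I_T=T$, then no subset of $T$ is silent. By Lemma 2(1), every nonempty proper subset of $T$ is then the trace of an audience, which must be non-public. If also $A\cap T=T$, then $\mathcal A$ would shatter $T$, contrary to $\dim\mathcal A<k$. In both cases $A\cap T\ne I_T$, so $A\in\mathcal G$.

By Lemma 1, $\xi_A=x_A$ therefore solves (3). No member of $\mathcal G\setminus\{N\}$ has trace $I_T$ on $T$, so $\dim\mathcal G<k$. By Lemma 3 the solution is unique. The output is $\sigma(\sum_Ax_A)=\mu^*$. ∎

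## 3. The Failure of Lower Orders

One might expect accuracy to improve gradually with the order, so that the last order supplies a small correction. The next theorem shows that the last order can carry almost all the information.

**Theorem 2.** *For every $v\ge1$ and $\varepsilon>0$, there is an information structure satisfying Assumption 1, with two equally likely states and $\dim\mathcal A=v$, such that:*

1. *the most likely state under $\mu^*$ is the true state with probability at least $1-\varepsilon$;*
2. *every procedure of order $v$, even one designed for this structure, guesses the state with probability at most $\frac12+\varepsilon$.*

Together, Theorems 1 and 2 show that the least order that aggregates all structures of dimension at most $v$ is $v+1$. This holds for approximate as well as exact aggregation.

The proof uses *Gaussian sources*. The state is uniform on $\{-1,+1\}$ and
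$$
z_A=\omega w_A+\sqrt{w_A}\,e_A,
$$
where $w_A>0$ and the $e_A$ are standard normal, independent of each other and of $\omega$. The log-likelihood ratio of $z_A$ is $2z_A$. Hence the best guess from sources of total weight $W$ is correct with probability $\Phi(\sqrt W)$, where $\Phi$ is the standard normal distribution function.

Put $Y_U=\sum_{A\supseteq U}z_A$. The next lemma is proved in Appendix B.

**Lemma 4.** *With Gaussian sources, $h^r$ is a function of $(Y_U)_{1\le|U|\le r}$.*

*Proof of Theorem 2.*

**Step 1: The audiences.** Let $d=v+1$ and let $q$ be a prime. The agents are the one-dimensional subspaces of $\mathbb F_q^d$. Each nonzero subspace is an audience, consisting of the agents that it contains. The whole space is the public audience.

Any $v$ linearly independent agents are shattered by the spans of their subsets. Conversely, no member of a shattered set lies in the span of the others, and the whole set lies in a proper subspace. So a shattered set has at most $v$ members, and $\dim\mathcal A=v$.

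**Step 2: A direction that low orders cannot detect.** Choose $b>0$ with $\Phi(\sqrt b)>1-\varepsilon$. For a subspace $A$ of dimension $j$, set
$$
w_A=b\,q^{\binom{d-j}2-\binom d2},\qquad \psi_A=(-1)^{j-1}w_A .
$$
Let $1\le|U|\le v$. The span of $U$ is nonzero and has codimension $c\ge1$. The number of subspaces of codimension $t$ that contain it is the Gaussian binomial coefficient $\binom ct_q$. By the $q$-binomial theorem,
$$
\sum_{t=0}^c(-1)^tq^{\binom t2}\binom ct_q=\prod_{t=0}^{c-1}(1-q^t)=0 .
$$
Multiplying by $(-1)^{d-1}b\,q^{-\binom d2}$ gives
$$
\sum_{A\supseteq U}\psi_A=0\qquad(1\le|U|\le v). \tag{5}
$$

**Step 3: The weights.** Let $W_j$ be the total weight of the subspaces of dimension $j$. For fixed $d$, we have $\binom dj_q=q^{j(d-j)}(1+O(1/q))$. Also $\binom d2=\binom j2+\binom{d-j}2+j(d-j)$. Hence
$$
W_j=b\,q^{-\binom j2}\big(1+O(1/q)\big).
$$
As $q\to\infty$, $W_1\to b$ and $W_j\to0$ for every $j\ge2$. Part 1 follows for large $q$.

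**Step 4: The bound on procedures.** Define $z_A'=z_A-\omega\psi_A$. By (5), the sums $Y_U$ with $1\le|U|\le v$ are the same for $z'$ as for $z$. By Lemma 4, $h^v$ is a function of $z'$.

If $A$ has odd dimension, then $z_A'=\sqrt{w_A}\,e_A$ is pure noise. If $A$ has even dimension, then $z_A'=2\omega w_A+\sqrt{w_A}\,e_A$. The best guess based on $z'$ is therefore correct with probability
$$
\Phi\big(2\sqrt{W_2+W_4+\cdots}\,\big).
$$
This tends to $1/2$ as $q\to\infty$, which proves part 2. ∎

**Remark 1.** The sources with more than one reader have total weight $O(1/q)$, so together they say almost nothing about the state. If they were deleted, signals would be conditionally independent and second-order beliefs would nearly reveal the state. Thus an arbitrarily small amount of shared information can defeat any fixed order. This is consistent with the theorem of CMP, who hold the information structure fixed as the crowd grows.

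**Remark 2.** Shattering is an obstacle in every family of audiences. Suppose that $\mathcal A$ shatters $T$, with $|T|=v\ge2$. Give weight one to one Gaussian source for each nonempty trace, make the other sources constant, and take $T$ as the population. The vector $\psi_I=(-1)^{|I|-1}$ is annihilated by every $Y_U$ with $|U|<v$, but its coordinates sum to one. The sum of the sources is therefore not a linear combination of these $Y_U$, and by conditional normality it is not a function of them. By Lemma 4, order $v-1$ cannot recover this group's pooled posterior.

## 4. Aggregation under Arbitrary Correlation

We now drop Assumption 1. Full aggregation can then be impossible, as when the state is the parity of two independent fair bits held by different agents.

Call $P'$ a *twin* of $P$ if it has the same distribution of signal profiles and gives each signal the same first-order belief. By induction, twins assign the same hierarchies $t^r$ to each signal profile. No non-contingent procedure can tell them apart. We show that this is the only obstacle, using questions about a single population aggregate.

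> **Procedure 2: Iterated Population-Mean Aggregation**
>
> 1. Elicit each $\mu_i$. Let $Z^0$ be the uniform distribution on $\Omega$.
> 2. For $r=0,\dots,k-1$, elicit $\alpha_i^r=\mathbb E_i[Z^r]$ from each agent, and set
> $$
> Z^{r+1}=\sigma\Big(\lambda(Z^r)+\frac1n\sum_i\mu_i-\frac1n\sum_i\alpha_i^r\Big).
> $$
> 3. Output $Z^k$.

Each step shifts weight toward the states that agents find more likely than they expect the aggregate to indicate. Since $Z^0$ is constant, the procedure is non-contingent and of order $k$.

The *loss* of a forecast $Z$ is $\mathbb E[-\log Z_\omega]$. Write $H$ for Shannon entropy and $\mathrm{KL}$ for relative entropy.

**Theorem 3.** *For every information structure $P$, the following hold.*

1. *$Z^k$ converges in $L^2$ to the full-information posterior $Z^\infty$ of a twin $P^\circ$ of $P$.*
2. *The loss of $Z^k$ is the same under all twins of $P$, and it decreases to $\mathbb E[H(Z^\infty)]$. Under $P^\circ$, no forecast based on the signals has a smaller loss than this limit.*
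3. *Under Assumption 1, $Z^\infty=\mu^*$. The same holds if $\mu^*=\sigma(\frac1n\sum_ig_i(s_i))$ for square-integrable functions $g_i$, and in that case*
$$
\mathbb E\big[\mathrm{KL}(\mu^*\,\|\,Z^k)\big]\le\frac1{2kn}\sum_i\mathbb E|g_i|^2 .
$$

The proof is in Appendix C. Either Procedure 2 converges to $\mu^*$, or $P$ has a twin with a different full-information posterior. In the second case no non-contingent procedure is correct for both. In either case, Procedure 2 approaches the smallest possible worst-case loss over the twins of $P$.

Part 3 includes jointly normal signals with a nonsingular, state-independent covariance matrix. It thus covers agents who read Gaussian sources with private Gaussian noise. By Theorem 2, convergence cannot be uniform over information structures.

## 5. Extensions

### 5.1. Heterogeneous Priors

Suppose that agents agree on the law of the sources given the state, but agent $i$ has her own full-support prior $\pi_i$. The agents know these priors and the principal does not.

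**Proposition 1.** *Let $\dim\mathcal A<k$ and $2\le k\le n$. Add to Procedure 1 agent 1's prediction of each other agent's log-odds. The answers determine the full-information posterior under every $\pi_j$.*

*Proof.* Define $x_N$ and $m_U$ without the prior term, and put $p_i=\lambda(\pi_i)$. Agent $i$'s log-odds are $p_i+m_{\{i\}}$. Lemma 1, applied under her prior, shows that her prediction of $p_i+m_U$ is $p_i+m_{U\cup\{i\}}$. Adding a constant to a statistic adds that constant to its prediction. By induction, $\hat m_U=p_{\min U}+m_U$.

Agent 1's prediction of agent $j$'s log-odds is $p_j+m_{\{1,j\}}$. Subtracting $\hat m_{\{1,j\}}$ gives $p_j-p_1$. The principal can thus compute $p_j+m_U$ for all $j$ and all $1\le|U|\le k$. The answers in Step 3 do not depend on the priors, because these shift (2) by a constant and do not change null events. Theorem 1 now applies with common prior $\pi_j$. ∎

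### 5.2. Unknown Dimension

The principal does not need a bound on the dimension in advance. The answers can certify that the order was high enough.

**Proposition 2.** *Suppose that Assumption 1 holds. On the event that every group of size $k$ has a silent subset, Procedure 1 outputs $\mu^*$ almost surely. This event has probability one if $\dim\mathcal A+2\le k\le n$.*

*Proof.* The proof of Theorem 1 uses the bound on $\dim\mathcal A$ only when $I_T=T$. This gives the first statement.

For the second, take $T'\subset T$ of size $k-1$. Since $T'$ is not shattered, some nonempty $I\subseteq T'$ is not the trace on $T'$ of any non-public audience. Then $I$ is not the trace on $T$ of any audience. By Lemma 2(1), it is silent. ∎

### 5.3. Asking Fewer Questions

The certainty questions can be dropped at the cost of a higher order.

**Proposition 3.** *Suppose that Assumption 1 holds and the principal knows that $\dim\mathcal A\le v$. Then Steps 1 and 2 with $k=\min\{2v+1,n\}$ determine $\mu^*$.*

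*Proof.* Choose any family $\mathcal G$ of dimension at most $v$ for which (3) has a solution. The true family is one candidate. We claim that $\dim(\mathcal G\cup\mathcal A)<k$. This is automatic if $k=n$. Otherwise, by the Sauer–Shelah lemma, the non-public members of each family leave at most $2^{2v}-1$ nonempty traces on a set of size $2v+1$. Shattering that set requires $2^{2v+1}-1$ traces. Lemma 3, applied to $\mathcal G\cup\mathcal A$, shows that the chosen solution equals $(x_A)$. ∎

When sources are widely read, the dimension also bounds the number of people who must be surveyed.

**Proposition 4.** *Suppose that Assumption 1 holds, $\dim\mathcal A\le v$, and every audience contains at least a fraction $\rho>0$ of the agents. For $\delta\in(0,1)$, sample*
$$
O\big(\rho^{-1}(v\log(2/\rho)+\log(2/\delta))\big)
$$
*agents independently and uniformly. With probability at least $1-\delta$, a survey of this panel of order at most $v+1$ recovers the full-information posterior of the whole population.*

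*Proof.* The $\varepsilon$-net theorem says that, with probability at least $1-\delta$, a sample of this size meets every set of measure at least $\rho$ in a family of VC dimension at most $v$ (Haussler and Welzl, 1987; Blumer et al., 1989). The panel then observes every source. Merge sources that have the same trace on the panel. The resulting structure satisfies Assumption 1 and has dimension at most $v$, so Theorem 1 applies. ∎

### 5.4. Incentives

Suppose that the state is eventually observed. Score each first-order report against it with a bounded strictly proper rule. For each question in Steps 2 and 3, elicit a distribution for the relevant statistic and score it in the same way against the realized statistic.

Every such statistic is computed from lower-order reports of other agents. Each report therefore affects its author's payment only through its own score. Truthful first-order reports are uniquely optimal, and induction on the order shows that truthful reporting is the unique equilibrium. This is the argument of Frongillo et al. (2025, Observation 1).

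## 6. Related Literature and Conclusions

Prelec, Seung and McCoy (2017), Wilkening, Martinie and Howe (2022) and CMP use second-order reports to identify the state in large crowds. Palley and Soll (2019) use them to correct for shared information in a linear model, given partial knowledge of its structure. Kong (2024) shows that they aggregate two nested experts exactly, and she studies higher expectations for conditionally independent experts. Assumption 1 and the limited-correlation assumption of CMP both include conditional independence, but neither implies the other.

Our model extends the partial evidence environment of Babichenko and Garber (2018), which is related to that of Satopää, Pemantle and Ungar (2016). Babichenko and Garber study learning from repeated first-order reports and outcomes. Their positive results require the matrix recording who sees what to be injective. Theorem 1 uses a single survey and allows far more sources than agents.

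The closest work is Frongillo, Monroe, Neyman and Waggoner (2025). Their target is a sum of independent mean-zero signals, each seen by a subset of agents. They observe that iterated expectations isolate the part of the sum shared by a group, and they use inclusion–exclusion to aggregate exactly at order $n$. For linear rules, they locate the threshold for approximate aggregation near order $\sqrt n$.

The idea of measuring overlaps by iterated questions is theirs. Ordinary expectations do not isolate overlaps of Bayesian beliefs, and equation (1) supplies a replacement. To our knowledge, the characterization by dimension is new in both models. The proof of Theorem 1 also applies in theirs, with expectations in place of (1), because a sum of independent mean-zero variables is constant only if each term vanishes. It lowers their exact order from $n$ to $v+1$. For $v=1$, our lower bound uses the same private-plus-public Gaussian pattern as their Example 1, whose hardness they credit to Neyman.

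The combinatorial tools are classical. Lemma 3 adapts the argument of Frankl and Pach (1983) to allow for a public source and a missing equation at $U=\emptyset$. Kahn, Linial and Samorodnitsky (1996) study when small intersections determine the size of a union. The weights in Theorem 2 come from the Möbius function of the subspace lattice (see Rota, 1964).

The worst case over twins in Section 4 is analogous to the max-min benchmark of Guo, Li and Mu (2026), who attain theirs from repeated observations of calibrated forecasts. Theorem 3 uses one survey. Its proof combines gradient descent for additive logistic models, in the spirit of Friedman, Hastie and Tibshirani (2000), with the link between maximum entropy and minimax loss (Grünwald and Dawid, 2004). Collina et al. (2025) obtain aggregation guarantees through conversations in which forecasts are announced.

Our results have limits. Agents must know the audiences and reason correctly about them, and we do not study the effect of reporting errors on (3). Under those conditions, the depth of reasoning needed to aggregate shared information is set by the pattern of overlap. Order $v+1$ always suffices, and order $v$ may reveal almost nothing.

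## Appendix A. Proofs from Section 2

### A.1. Proof of Claim 1

Shattering a pair requires a non-public audience containing both agents. It also requires two audiences neither of which contains the other. This gives part 1.

An interval cannot contain the outer two of three agents without the middle one. The traces $\{a,b\}$ and $\{b,c\}$ on a triple require two intersecting audiences that are not nested. This gives part 2. Part 3 is the theorem of Dudley (1979) that balls in $\mathbb R^p$ have VC dimension $p+1$.

Each member of a shattered set of size $v$ belongs to $2^{v-1}$ of its subsets, and $2^v-v-1$ of its subsets have at least two members. Distinct subsets require distinct non-public audiences. This gives parts 4 and 5. ∎

### A.2. Proof of Lemma 1

Fix an interior belief $\mu$ and a distribution of $Y$, and put $\ell=\lambda(\mu)$. On $\mathbb R_0^\Omega$, define
$$
F(c)=\mathbb E\big[\Lambda(\ell+Y-c)-\Lambda(\ell+Y)\big]+\mu\cdot c .
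$$
This is finite because $\Lambda$ is Lipschitz. It is strictly convex because $\Lambda$ is strictly convex on $\mathbb R_0^\Omega$. Its gradient is $\mu-\mathbb E[\sigma(\ell+Y-c)]$, which lies in $\mathbb R_0^\Omega$. So the solutions of (1) are exactly the minimizers of $F$.

For nonzero $u\in\mathbb R_0^\Omega$, dominated convergence gives
$$
\lim_{t\to\infty}F(tu)/t=\mu\cdot u-\min_\omega u_\omega>0 .
$$
A convex function that grows along every ray attains its minimum. Hence (1) has a unique solution. As a function of $\mu$ and the law of $Y$, the solution has a closed graph, so it is measurable.

Now impose Assumption 1. The family
$$
\mathcal U=\{A\in\mathcal A:i\in A\}\cup\{A\in\mathcal A:U\subseteq A\}
$$
is upward closed, and $\sum_{A\in\mathcal U}x_A=m_{\{i\}}+m_U-m_{U\cup\{i\}}$. By (4),
$$
\sigma\big(\lambda(\mu_i)+m_U-m_{U\cup\{i\}}\big)=P\big(\cdot\mid(z_A)_{A\in\mathcal U}\big).
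$$
The conditioning variables include $s_i$, so the expectation of the right side given $s_i$ is $\mu_i$. Moreover, $m_{U\cup\{i\}}$ is a function of $s_i$, because $x_A$ depends only on $(z_B)_{B\supseteq A}$. Thus $c=m_{U\cup\{i\}}$ solves (1) for $Y=m_U$. Induction on $|U|$ gives $\hat m_U=m_U$. ∎

### A.3. Proof of Lemma 2

Let $j=\min(T\setminus I)$. By Lemma 1 and inclusion–exclusion,
$$
y_{T,I}=\sum_{A:\,A\cap(T\setminus\{j\})=I}x_A
=\sum_{A:\,A\cap T=I\cup\{j\}}x_A+X,
\qquad X=\sum_{A:\,A\cap T=I}x_A .
$$
Agent $j$ knows every term with $j\in A$. So $I$ is silent exactly when the conditional law of $X$ given $s_j$ is a point mass. Part 1 follows.

For part 2, fix states $\omega,\omega'$ and an audience $A$ with $A\cap T=I$. Then $j\notin A$, so $A\ne N$. Put
$$
D_A=x_A(\omega)-x_A(\omega')=\log\frac{f_A(\omega)}{f_A(\omega')} .
$$
The audiences that contain $j$ or strictly contain $A$ form an upward closed family that excludes $A$. We can draw their sources first and $z_A$ next. Given those sources and the state $\omega$, the density of $z_A$ is $f_A(\omega)$. Mutual absolute continuity then gives
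$$
\mathbb E[e^{-D_A}\mid s_j,\omega]=1 .
$$
We have $D_A\ge1-e^{-D_A}$, with equality only at zero. Hence $\mathbb E[D_A\mid s_j,\omega]$ is well defined in $[0,\infty]$. It vanishes only if $D_A=0$ almost surely given $(s_j,\omega)$. Exchanging the two states gives $\mathbb E[D_A\mid s_j,\omega']\le0$.

Suppose that $X$ equals a constant $c$ given $s_j$. Every state has positive probability given $s_j$, so $X=c$ in every state. Therefore
$$
0\le\sum_{A:\,A\cap T=I}\mathbb E[D_A\mid s_j,\omega]
=c_\omega-c_{\omega'}
=\sum_{A:\,A\cap T=I}\mathbb E[D_A\mid s_j,\omega']\le0 .
$$
Each term of the first sum is thus zero, and each $D_A$ vanishes given $(s_j,\omega)$. Since $\omega'$ was arbitrary and $x_A$ is centered, $x_A=0$ given $(s_j,\omega)$. This holds for every $\omega$. ∎

### A.4. Proof of Lemma 3

Let $\xi$ be the difference of two solutions, extended by zero outside $\mathcal G$. Put $M_U=\sum_{A\supseteq U}\xi_A$. Then $M_U=0$ for $1\le|U|\le k$.

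Suppose that $U$ is a minimal nonempty set with $M_U\ne0$. Then $|U|>k$. Choose $T\subset U$ of size $k$. Since $T$ is not shattered, some nonempty $I\subseteq T$ is not the trace of any member of $\mathcal G\setminus\{N\}$.

If $I=T$, no member of $\mathcal G$ other than $N$ contains $T$. Then $M_U=\xi_N=M_T=0$, a contradiction.

Otherwise $J=T\setminus I$ is nonempty, and no member of $\mathcal G$ has trace $I$ on $T$. Every set that contains $U\setminus J$ and avoids $J$ has that trace. Hence
$$
0=\sum_{\substack{A\supseteq U\setminus J\\ A\cap J=\emptyset}}\xi_A
=\sum_{C\subseteq J}(-1)^{|C|}M_{(U\setminus J)\cup C}
=(-1)^{|J|}M_U .
$$
The last equality uses the minimality of $U$ and the fact that $U\setminus J$ is nonempty. This is again a contradiction.

So $M_U=0$ for all nonempty $U$. If $\xi\ne0$, a maximal set $A$ with $\xi_A\ne0$ would have $M_A=\xi_A\ne0$. Hence $\xi=0$. ∎

## Appendix B. Proof of Lemma 4

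We show by induction that $h_i^r$ is a function of the sums $Y_U$ with $i\in U$ and $|U|\le r$. For $r=1$, agent $i$'s posterior odds are $e^{2Y_{\{i\}}}$.

Assume the statement for $r$ and all agents. Then $h^r$ is a function of $(Y_U)_{1\le|U|\le r}$. For each such $U$, write
$$
Y_U=Y_{U\cup\{i\}}+Q_U,\qquad Q_U=\sum_{A\supseteq U,\ i\notin A}z_A .
$$
Given $(s_i,\omega)$, the law of the vector $(Q_U)_U$ depends only on $\omega$. The law of $\omega$ given $s_i$ depends only on $Y_{\{i\}}$. The joint law of $(\omega,h^r)$ given $s_i$ is therefore a function of the sums $Y_{U\cup\{i\}}$. Each involves a set that contains $i$ and has at most $r+1$ members. This proves the statement for $r+1$. ∎

## Appendix C. Proof of Theorem 3

**Step 1: The procedure is gradient descent.** Let $\mathcal H$ be the Hilbert space of profiles $g=(g_i)$, where $g_i$ is a square-integrable $\mathbb R^\Omega$-valued function of $s_i$. Its inner product is $\langle g,g'\rangle=\frac1n\sum_i\mathbb E[g_i\cdot g_i']$. Put $\bar g=\frac1n\sum_ig_i$, so that $\mathbb E|\bar g|^2\le\|g\|^2$.

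With $\mu=(\mu_i)_i$, the loss of $\sigma(\bar g)$ is
$$
R(g)=\mathbb E[\Lambda(\bar g)-\bar g_\omega]=\mathbb E[\Lambda(\bar g)]-\langle g,\mu\rangle .
$$
The last expression is the same for all twins. The function $R$ is nonnegative and convex, with gradient $(\mathbb E_i[\sigma(\bar g)]-\mu_i)_i$. The gradient is 1-Lipschitz because $0\preceq\nabla^2\Lambda\preceq\mathrm{Id}$.

Set $g^0=0$ and $g^{r+1}=g^r-\nabla R(g^r)$. Then $Z^r=\sigma(\bar g^r)$. Write $a_r=\|\nabla R(g^r)\|$. For every $g\in\mathcal H$, smoothness and convexity give
$$
R(g^{r+1})\le R(g^r)-\tfrac12a_r^2\le R(g)+\tfrac12\|g^r-g\|^2-\tfrac12\|g^{r+1}-g\|^2 .
$$
Summing, and using $R(0)=\log L$, we obtain
$$
\sum_ra_r^2\le2\log L,\qquad R(g^k)\le R(g)+\frac{\|g\|^2}{2k}. \tag{6}
$$
In particular, $R(g^k)$ decreases to $\inf R$.

**Step 2: Convergence.** By Pinsker's inequality,
$$
\Lambda(y)-\Lambda(x)-\sigma(x)\cdot(y-x)=\mathrm{KL}(\sigma(x)\,\|\,\sigma(y))\ge\tfrac12|\sigma(x)-\sigma(y)|^2 .
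$$
Apply this with $x=(\bar g^k+\bar g^l)/2$, first for $y=\bar g^k$ and then for $y=\bar g^l$. Adding the two inequalities gives
$$
\tfrac14\mathbb E|Z^k-Z^l|^2\le R(g^k)+R(g^l)-2\inf R .
$$
So $Z^k$ converges in $L^2$ to some $\Delta(\Omega)$-valued $Z^\infty$. Since $a_k\to0$, we have $\mathbb E_i[Z^\infty]=\mu_i$ for all $i$.

Define $P^\circ$ by drawing $s$ as under $P$ and then drawing the state from $Z^\infty(s)$. This is a twin of $P$ with full-information posterior $Z^\infty$. Part 1 follows.

**Step 3: The limiting loss.** Since $H(\sigma(x))=\Lambda(x)-x\cdot\sigma(x)$,
$$
\mathbb E[H(Z^k)]=R(g^k)-\langle g^k,\nabla R(g^k)\rangle .
$$
By (6), $\|g^k\|\le\sum_{r<k}a_r\le\sqrt{2k\log L}$ and $\liminf_kka_k^2=0$. The inner product therefore tends to zero along a subsequence. As $H$ is bounded and continuous, $\mathbb E[H(Z^\infty)]=\inf R$.

Under $P^\circ$, the loss of any forecast $Z$ based on the signals is $\mathbb E[H(Z^\infty)]+\mathbb E[\mathrm{KL}(Z^\infty\|Z)]$. Part 2 follows.

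**Step 4: Full aggregation.** Under $P$,
$$
R(g^k)-\mathbb E[H(\mu^*)]=\mathbb E\big[\mathrm{KL}(\mu^*\|Z^k)\big].
$$
If $\mu^*=\sigma(\bar g)$ with $g\in\mathcal H$, then (6) gives the stated bound, and $Z^\infty=\mu^*$.

Under Assumption 1 the log-likelihoods need not be square-integrable, so we truncate them. Put $u_A=f_A/L\in(0,1]^\Omega$. For $\delta\in(0,1)$, consider the forecast proportional to
$$
\pi(\omega)\prod_{A\in\mathcal A}\max\{u_A(\omega),\delta\}.
$$
Assigning each source to one of its readers writes this forecast as $\sigma(\bar g)$ with $g$ bounded. As $\delta\to0$, it converges almost surely to $\mu^*$.

Its normalizing constant is at most one, so its realized loss is at most $-\log\pi(\omega)-\sum_A\log u_A(\omega)$. This bound is integrable. Indeed, $-\log u_A(\omega)\ge0$, and Jensen's inequality gives
$$
\mathbb E[-\log u_A(\omega)\mid\omega]\le\log\mathbb E[L/f_A(\omega)\mid\omega]\le\log L .
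$$
By dominated convergence, $\inf R=\mathbb E[H(\mu^*)]$. Hence $\mathbb E[\mathrm{KL}(\mu^*\|Z^k)]\to0$ and $Z^\infty=\mu^*$. ∎
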